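# A Two-Thirds Law for the Worst-Case Cost of Information Asymmetry in Real-Time Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well real-time electricity pricing can perform when the system operator does not know the demand curve. Demand is a drifting baseline plus a fixed monotone price response. The operator knows the supply cost and a bound $\theta\ge4$ on the price-elasticity of demand relative to supply. Over all deterministic causal mechanisms, the least worst-case $\ell_2$-gain from baseline increments to cost-weighted imbalance is shown to be
$$(2\theta)^{2/3}/\sqrt3+O(\theta^{1/3}).$$
The lower bound holds on a single bus, even if consumers report their baseline in real time. One explicit mechanism attains it on every network with a convex dispatch cost and Lipschitz marginal prices, with congestion and cross-price effects allowed. We also determine, up to absolute constants, the worst-case trade-off between efficiency and volatility for deterministic mechanisms. At an attainable gain $\Gamma$, the least amplification of squared load increments is of order $\theta+\theta^2/\Gamma$. With at least $\theta^{2/3}$ buses and a baseline that keeps drifting at a bounded rate, the exponent $2/3$ also governs long-run averages, even for randomized mechanisms that learn.

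**Index Terms:** Real-Time Pricing, Volatility, Value of Information, Fundamental Limits.

## I. Introduction

Real-time pricing requires an operator to announce a price before learning how much will be consumed at that price. Roozbehani, Dahleh and Mitter [1] modeled the resulting feedback loop and identified its governing parameter, the *maximal relative price-elasticity* (MRPE) of consumers and producers. For marginal-cost pricing of a persistence forecast, they proved stability and volatility bounds when the MRPE is below one. They also exhibited instability above one. The MRPE is a supremum of local slopes, so it is large whenever many devices respond at nearly the same price.

Instability of one mechanism does not say what a better mechanism could achieve. Accordingly, [1] closes with two questions. What is information about consumers worth to the operator? Which trade-offs between volatility and efficiency are unavoidable? This paper answers both in a worst-case quadratic sense, for a fixed unknown demand curve with MRPE at most $\theta$, an arbitrary baseline load, and a smooth convex supply cost.

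We show that the best deterministic mechanism amplifies baseline increments into imbalance by a factor asymptotic to $(2\theta)^{2/3}/\sqrt3$. An operator who knows the demand curve can achieve a factor of one. Reports of the baseline do not change even the leading constant. Every deterministic mechanism with finite gain also amplifies load volatility by about $\sqrt\theta/2$ or more in the worst case, and the most efficient ones amplify it by order $\theta^{2/3}$. Price volatility, by contrast, can be bounded independently of $\theta$.

The exponent has a simple interpretation. Let the baseline rise at unit speed for $m$ periods. A price that falls behind accumulates a squared imbalance of order $m^3$. A price that keeps up may enter a steep, unobserved part of the demand curve, which costs order $\theta^2$ in one period. These costs agree at $m=\theta^{2/3}$. The main task is to show that no network, demand curve or load history forces anything worse.

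Earlier work shows that damped updates can stabilize such markets. This goes back to the cobweb literature [2], and Tan et al. [3] give a local design for real-time pricing. Stability with dynamic consumers is studied in [4]. Trade-offs caused by supply friction or load scheduling are analyzed in [5], [6], and the pricing of fluctuation costs in [7]. Those works specify the agents' response model, whereas the limits here come from not knowing it. The question is thus closer to the study of the capability of feedback [8] and to minimax adaptive control [9], which treat different plant classes.

The closest mathematical results concern time-varying optimization. Madden, Becker and Dall'Anese [10] show that the optimal distance to a moving minimizer scales as the square root of the condition number. Their lower bound is for linear-span methods in infinite dimension, and their method re-evaluates past objectives, which a market cannot do. Imbalance corresponds instead to the gradient at the point actually played. It obeys a different law, already in dimension one. Gains of momentum methods with respect to gradient errors are studied in [11].

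Several of our tools are known. The mechanism is a proximal form of Nesterov's method [12], with momentum $1-\Theta(\theta^{-1/3})$ in place of the usual $1-\Theta(\theta^{-1/2})$. Lemma 1 is a Zames–Falb type inequality [13], used as in [14]. The lower bounds use the resisting-oracle idea [15], and costly search for a hidden threshold appears in [16], [17]. To our knowledge, the exponent, the sharp constant and the trade-off are new.

Section II describes the market, and Section III defines mechanisms and their gains. Section IV contains the theorems and proofs. Section V interprets them, Section VI evaluates the bounds, and Section VII concludes.

## II. Preliminaries

### A. Notation

The Euclidean norm is $|\cdot|$, and $x^+=\max\{x,0\}$. The delay operator is $(qx)_t=x_{t-1}$, and $\Delta=1-q$. For signals that vanish at $t\le0$, write
$$\langle x,y\rangle_T=\sum_{t=1}^Tx_t\cdot y_t,\qquad \|x\|_T^2=\langle x,x\rangle_T,\qquad H_\alpha=(1-\alpha q)^{-1},$$
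where $0\le\alpha<1$. We omit $T$ when it is fixed.

### B. Basic Definitions

A function is *$\ell$-smooth* if its gradient is $\ell$-Lipschitz. The Bregman divergence of $F$ is
$$B_F(x,y)=F(x)-F(y)-\nabla F(y)\cdot(x-y).$$
If $F:\mathbb R^n\to\mathbb R$ is convex and $\ell$-smooth, then so is $\frac\ell2|\cdot|^2-F$, and
$$\frac{1}{2\ell}|\nabla F(x)-\nabla F(y)|^2\le B_F(x,y)\le\frac\ell2|x-y|^2. \tag{1}$$
These facts follow from [12, Theorem 2.1.5].

### C. Market Structure

*1) The producers and the network.* There are $n$ buses. Let $C(s)$ be the least cost of serving withdrawals $s\in\mathbb R^n$. The locational marginal prices are $\nabla C(s)$.

*Assumption I:* $C$ is convex and $1$-smooth.

The constant $1$ fixes the price unit. An example is
$$C(s)=\min_{x\in\mathcal N}\sum_ic_i(s_i+x_i),\qquad 0\le c_i''\le1\ \text{ on }\mathbb R,$$
where $\mathcal N$ is the compact convex set of injections allowed by DC power flow and line limits. Thus congestion is allowed, provided each bus has adjustable supply. As in [1], generation has no hard capacity limits.

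*2) The consumers.* At prices $\lambda_t$, consumption is
$$d_t=w_t-g(\lambda_t). \tag{2}$$
The *baseline* $w_t$ is arbitrary and may include renewable generation. Its increment is $u=\Delta w$.

*Assumption II:* $g=\nabla f$ for a convex, $\theta$-smooth function $f$. Such a curve is called *admissible*.

The demand (2) maximizes $\mathcal U_t(d)-\lambda_t\cdot d$ for the concave value function
$$\mathcal U_t(d)=\inf_\lambda\{f(\lambda)+\lambda\cdot(d-w_t)\}.$$
Demand at one bus may depend on the prices at others.

*3) The operator.* In period $t$ the operator chooses a schedule $s_t$, posts $\lambda_t=\nabla C(s_t)$, and then observes $d_t$. The *imbalance* and the *balancing cost* are
$$e_t=d_t-s_t,\qquad L_t=B_C(d_t,s_t)\le\tfrac12|e_t|^2. \tag{3}$$
Thus $L_t$ is the cost of covering the imbalance, net of its value at the posted prices.

## III. Pricing Mechanisms under Information Asymmetry

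### A. Mechanisms and Their Gains

The market starts in equilibrium: for $t\le0$ all signals are constant and $e_t=0$.

A *mechanism* chooses $s_t$ as an arbitrary function of past observations. It may depend on $C$ and $\theta$, but not on $g$. An *informed* mechanism also sees $w_0,\dots,w_t$ before choosing $s_t$. It therefore knows the current baseline and the elastic part of all past consumption. Mechanisms are deterministic except in Theorem 3.

**Definition 1.** The *balancing gain* $\Gamma$, *load volatility gain* $V$ and *price volatility gain* $\Lambda$ of a mechanism are the least constants such that
$$2\sum_{t=1}^TL_t\le\Gamma^2\|u\|_T^2,\qquad \|\Delta d\|_T\le V\|u\|_T,\qquad \|\Delta\lambda\|_T\le\Lambda\|u\|_T$$
for all admissible curves, baselines and horizons. The *minimax gain* is
$$\Gamma^*(\theta)=\sup_{n,C}\ \inf_{\text{mechanisms}}\Gamma .$$

The volatility gains are quadratic analogues of the incremental measures in [1].

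### B. The Reference Market

The *reference market* has $n=1$ and $C(s)=s^2/2$. In it,
$$\lambda=s,\qquad 2L=e^2,\qquad 0\le g'\le\theta.$$
By translation, we put its initial equilibrium at zero.

This market also represents the nonlinear model with multiplicative perturbations in [1]. Suppose the supply curve $\mathsf S$ maps $(0,\infty)$ onto itself with $\mathsf S'>0$, and demand is $\exp(w_t)\mathsf D(\lambda_t)$. Put $x=\log\mathsf S(\lambda)$ and $g(x)=-\log\mathsf D(\lambda)$. Then $g'$ is the absolute ratio of demand elasticity to supply elasticity, so $g'\le\theta$ says that the MRPE is at most $\theta$. The logarithmic imbalance is $w-g(x)-x$, exactly as in the reference market. Unlike [1], we allow demand curves with corners and flat pieces.

### C. The Virtual-Bid Mechanism

Fix $K>0$ and $\beta\in[0,1)$, and let $Y_t=d_t+K\lambda_t$. The mechanism $\mathcal M(K,\beta)$ chooses $s_t$ by
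$$s_t+K\nabla C(s_t)=\hat Y_t,\qquad \hat Y_t=Y_{t-1}+\beta(Y_{t-1}-Y_{t-2}). \tag{4}$$
It clears the market against the virtual demand bid $\hat Y_t-K\lambda$. The solution is the unique minimizer of $C(s)+|s-\hat Y_t|^2/(2K)$, so each period needs one convex dispatch.

Define
$$v=\Delta\lambda,\qquad G=\Delta\, g(\lambda),\qquad S=\Delta s-v,\qquad p=\Delta Y.$$
Equations (2) and (4) give
$$e=(1-\beta q)p,\qquad p=Kv+u-G,\qquad G+S+v=u-\Delta e. \tag{5}$$

## IV. Theoretical Framework

### A. Efficiency Analysis

**Theorem 1 (Two-Thirds Law).** Let $\theta\ge4$ and $\eta=(2\theta)^{-1/3}$.

(i) On the reference market, every deterministic mechanism, informed or not, has
$$\Gamma\ge\frac1{\eta^2(\sqrt3+4\eta)}.$$

(ii) On every market satisfying Assumptions I and II, the mechanism $\mathcal M(\theta,\,1-\eta-\eta^2)$ has
$$\Gamma\le\frac{1+4\eta^2}{\eta^2\sqrt{3-4\eta}}.$$

Consequently, $\Gamma^*(\theta)=(2\theta)^{2/3}/\sqrt3+O(\theta^{1/3})$.

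The proof of (ii) applies the following lemma once to demand and once to supply.

**Lemma 1.** Let $F$ be convex and $\ell$-smooth. Let $x_t$ be constant for $t\le0$, and put
$$\xi_t=\nabla F(x_t),\qquad Q_{i,j}=B_F(x_i,x_j)-\frac{|\xi_i-\xi_j|^2}{2\ell}.$$
Then, for every $\alpha\in[0,1)$ and every $T$,
$$\langle H_\alpha\Delta\xi,\ \Delta x-\Delta\xi/\ell\rangle_T\ \ge\ \sum_{t=1}^TQ_{t-1,t}\ \ge\ 0.$$

*Proof.* By (1), $Q_{i,j}\ge0$. With $y_t=x_t-\xi_t/\ell$ and $\phi_t=F(x_t)-|\xi_t|^2/(2\ell)$, we have
$$Q_{i,j}=\phi_i-\phi_j-\xi_j\cdot(y_i-y_j).$$
Hence, for $j<t$,
$$(\xi_t-\xi_j)\cdot\Delta y_t=Q_{t-1,t}+Q_{t,j}-Q_{t-1,j}.$$
Average this over $j=t-k$, $k\ge1$, with weights $(1-\alpha)\alpha^{k-1}$. The average of $\xi_t-\xi_j$ is $(H_\alpha\Delta\xi)_t$. If $E_t\ge0$ is the average of $Q_{t,j}$, then the average of $Q_{t-1,j}$ is $\alpha E_{t-1}$. Therefore
$$(H_\alpha\Delta\xi)_t\cdot\Delta y_t=Q_{t-1,t}+E_t-\alpha E_{t-1}.$$
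Sum over $t$ and use $E_0=0$. ∎

Apply the lemma to $f$ along $\lambda_t$, and to $\frac12|\cdot|^2-C$ along $s_t$. In the second case $\Delta\xi=S$, and
$$Q_{t-1,t}=\Delta s_t\cdot v_t-B_C(s_{t-1},s_t)-\tfrac12|v_t|^2=B_C(s_t,s_{t-1})-\tfrac12|v_t|^2.$$
We obtain
$$\langle H_\alpha G,\ v-G/\theta\rangle_T\ge0, \tag{6}$$
$$\langle H_\alpha S,\ v\rangle_T\ge\sum_{t=1}^T\Big(B_C(s_t,s_{t-1})-\tfrac12|v_t|^2\Big)\ge0. \tag{7}$$

*Proof of Theorem 1(i).* Assume $\Gamma<\infty$. Fix $r>1$ and put $\nu=1-r^{-2}$. Run the mechanism with $g\equiv0$ and $u_t=r^t$ for $t\ge1$. In this run define
$$M_t=\max_{0\le k\le t}\lambda_k,\quad b_t=M_t-M_{t-1},\quad y_t=(w_t-M_t)^+,\quad a_t=(\theta b_t-y_t)^+.$$
Note that $y_t\le|e_t|$.

For a given $T$, replace the curve by $g(\lambda)=\theta(\lambda-M_{T-1})^+$ and keep the baseline. Demands through period $T-1$ are unchanged, and hence so are prices through period $T$. If $b_T>0$, then $\lambda_T=M_T$, and in the new run
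$$e_T=w_T-M_T-\theta b_T,\qquad \Delta d_T=r^T-\theta b_T. \tag{8}$$
Thus $|e_T|\ge a_T$. This also holds when $b_T=0$. The definition of $\Gamma$ now gives, for every $T$,
$$a_T^2+\sum_{t<T}y_t^2\le\Gamma^2r^{2T}/\nu. \tag{9}$$
In particular, $r^{-t}y_t$ is bounded.

Let $\bar a,\bar b,\bar y$ be the averages of $r^{-t}a_t,\ r^{-t}b_t,\ r^{-t}y_t$ over $1\le t\le N$. Multiply (9) by $\nu r^{-2T}$ and average over $T\le N$. Since $\nu\sum_{k\ge1}r^{-2k}=r^{-2}$, Jensen's inequality gives
$$\nu\bar a^2+(\bar y/r)^2\le\Gamma^2+o(1)\qquad(N\to\infty). \tag{10}$$

Next, $l_t=r^{-t}(w_t-M_t)$ satisfies $l_0=0$, $l_t\le r^{-t}y_t$, and
$$l_t=l_{t-1}/r+1-r^{-t}b_t.$$
Averaging this recursion gives
$$1\le\bar b+(r-1)\,\bar y/r+o(1). \tag{11}$$
Substitute $\theta\bar b\le\bar a+\bar y$, and apply Cauchy–Schwarz with (10). Letting $N\to\infty$,
$$1\le\Gamma\left[\sqrt{\frac1{\nu\theta^2}+(r-1)^2}+\frac r\theta\right].$$
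Choose $r=1+\eta^2$. Then $1/\nu\le r^2/(2\eta^2)$ and $1/\theta=2\eta^3$. Since $\eta\le\frac12$, the bracket is at most
$$r\eta^2(\sqrt3+2\eta)\le\eta^2(\sqrt3+4\eta).\qquad∎$$

*Proof of Theorem 1(ii).* Put $\alpha=1-\eta$, $\beta=\alpha-\eta^2$ and $H=H_\alpha$. Let $\gamma$ be the claimed bound. It suffices to prove
$$2\sum_{t<T}L_t\le\gamma^2\|u\|_T^2,$$
because we may set $u_T=0$ without changing the left side.

*Step 1: Bounding the balancing cost.* By the definition of $B_C$,
$$L_{t-1}=B_C(d_{t-1},s_t)+B_C(s_t,s_{t-1})+v_t\cdot(d_{t-1}-s_t).$$
Bound the first term by (1), and note that $d_{t-1}-s_t+v_t=e_{t-1}-S_t$. Then
$$2L_{t-1}\le|e_{t-1}-S_t|^2+2B_C(s_t,s_{t-1})-|v_t|^2.$$
By (6) and (7),
$$2\sum_{t<T}L_t\le\|qe-S\|^2+2J, \tag{12}$$
where
$$J=(\theta+1)\big[\langle HG,v-G/\theta\rangle+\langle HS,v\rangle\big].$$

*Step 2: Eliminating the network.* Put $P=p-u=\theta v-G$. By (5),
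$$u-\Delta e-P/\theta=(1+1/\theta)G+S,\qquad P+(u-\Delta e-S)=(\theta+1)v.$$
Therefore
$$J=\langle H(u-\Delta e-P/\theta),P\rangle+\langle HS,\ u-\Delta e-S\rangle.$$
Let $\pi=HS$, so that $S_t=\pi_t-\alpha\pi_{t-1}$. The terms of (12) involving $S$ are the sum over $t\le T$ of
$$\begin{aligned}&|e_{t-1}-S_t|^2+2\pi_t\cdot(u_t-e_t+e_{t-1}-S_t)\\&\qquad=|e_{t-1}+\alpha\pi_{t-1}|^2-|\pi_t|^2+2\pi_t\cdot(u_t-e_t).\end{aligned}$$
Since $e_0=\pi_0=0$, replacing $|e_{t-1}+\alpha\pi_{t-1}|^2$ by $|e_t+\alpha\pi_t|^2$ can only increase the sum. The sum is thus at most
$$\|e\|^2-(1-\alpha^2)\|\pi\|^2+2\langle\pi,u-\eta e\rangle\le\|e\|^2+\frac{\|u-\eta e\|^2}{1-\alpha^2}.$$
Hence $2\sum_{t<T}L_t\le\Phi$, where
$$\Phi=\|e\|^2+\frac{\|u-\eta e\|^2}{1-\alpha^2}+2\Big\langle H\Big(u-\Delta e-\frac{p-u}\theta\Big),\ p-u\Big\rangle. \tag{13}$$
Because $e=(1-\beta q)p$, this is a quadratic form in $p$ and $u$ alone.

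*Step 3: A frequency inequality.* We show that $\Phi\le\gamma^2\|u\|^2$ for arbitrary $p$ and $u$. Set both to zero after $T$ and extend the sums in (13) to infinity. The inner product is unchanged and the two norms cannot decrease. We may therefore use Parseval's identity.

For $|z|=1$, put
$$\sigma=|1-z|^2\in[0,4],\qquad a=1-\alpha z,\qquad b=1-\beta z.$$
With $\varepsilon=1-\beta=\eta(1+\eta)$, we have $|a|^2=\eta^2+\alpha\sigma$ and $|b|^2=\varepsilon^2+\beta\sigma$. The extended form is the mean over the unit circle of
$$-\frac R{|a|^2}|\hat p|^2+2\operatorname{Re}(X\hat u^*\hat p)+\Big[\frac1{1-\alpha^2}-2\Big(1+\frac1\theta\Big)\operatorname{Re}\frac1a\Big]|\hat u|^2, \tag{14}$$
where
$$R=2\operatorname{Re}\Big[\Big((1-z)b+\frac1\theta\Big)\bar a\Big]-\frac{2|a|^2|b|^2}{1+\alpha},$$
$$X=\frac{1+1/\theta}{\bar a}+\frac1{\theta a}+\frac{b\,(\alpha-z)}{(1+\alpha)a}.$$
Here a bar denotes complex conjugation. Direct expansion gives
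$$2\operatorname{Re}[(1-z)b\bar a]=\sigma|b|^2+(\alpha-\beta)(1+\beta)\sigma.$$
Also $\operatorname{Re}\bar a\ge\eta$ and $1/\theta=2\eta^3$. Dropping the nonnegative term $\sigma|b|^2\eta/(1+\alpha)$, we find
$$R\ge\eta^4\Big(4-\frac{2(1+\eta)^2}{2-\eta}\Big)+\eta^2\sigma\Big(1-\frac{\beta\eta}{2-\eta}\Big).$$
For $0<\eta\le\frac12$,
$$\frac{2(1+\eta)^2}{2-\eta}\le1+4\eta,\qquad\frac{\beta\eta}{2-\eta}\le\frac16,\qquad\eta^2(3-4\eta)\le\frac14.$$
It follows that
$$R\ge\eta^4(3-4\eta)\big(1+\tfrac{10}3\sigma\big). \tag{15}$$

Since $|\alpha-z|=|a|$ and $|a||b|\le\varepsilon^2+\sigma$,
$$|aX|\le1+4\eta^3+\tfrac23(\varepsilon^2+\sigma)\le\big(1+\tfrac72\eta^2\big)\big(1+\tfrac23\sigma\big). \tag{16}$$
On $[0,4]$ we have $(1+\frac23\sigma)^2\le1+\frac{10}3\sigma$. The bracket in (14) is at most $1/\eta$. Maximizing (14) over $\hat p$ and using (15)–(16) bounds it by
$$\left[\frac{(1+\frac72\eta^2)^2}{\eta^4(3-4\eta)}+\frac1\eta\right]|\hat u|^2\le\gamma^2|\hat u|^2.$$
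The last step uses $(1+4\eta^2)^2-(1+\frac72\eta^2)^2\ge\eta^2\ge\eta^3(3-4\eta)$. ∎

The same exponent governs social welfare. The *welfare loss* in period $t$ is
$$\max_d\{\mathcal U_t(d)-C(d)\}-\big(\mathcal U_t(d_t)-C(d_t)\big).$$

**Corollary 1 (Welfare).** Over markets satisfying Assumptions I and II and deterministic mechanisms, the minimax ratio of total welfare loss to $\|u\|_T^2$ is $\Theta(\theta^{4/3})$ as $\theta\to\infty$.

*Proof.* The demand $d_t$ maximizes $\mathcal U_t(d)-\lambda_t\cdot d$, and $s_t$ maximizes $\lambda_t\cdot s-C(s)$. The sum of these maxima bounds the optimal welfare. Hence the welfare loss is at most $L_t$, and Theorem 1(ii) gives the upper bound.

For the lower bound, take $\theta\ge9$. On the reference market let $g(\lambda)=\lambda+\tilde g(2\lambda)$, with $0\le\tilde g'\le(\theta-1)/2$. In the variables $\tilde s=2\lambda$ and $\tilde d=d+\lambda$, this is a reference market with curve $\tilde g$ and the same imbalance.

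Since $g'\ge1$, the concave function $\mathcal U_t-C$ is $2$-smooth. Its derivative at $d_t$ is $-e_t$, so the welfare loss is at least $e_t^2/4$. Apply Theorem 1(i) with parameter $(\theta-1)/2$. ∎

### B. Volatility

**Theorem 2 (Volatility–Efficiency Trade-off).** Let $\theta\ge4$.

(i) On the reference market, every deterministic mechanism with $\Gamma<\infty$, informed or not, satisfies
$$V^2\,\Gamma\ge\frac{\theta^2}{16},\qquad V\ge\max\Big\{1,\ \frac\theta{2\sqrt{\theta+1}}-1\Big\}.$$

(ii) There is an absolute constant $c$ with the following property. For every $\tau\ge\theta^{2/3}$, some $\mathcal M(K,\beta)$ satisfies
$$\Gamma\le c\tau,\qquad V^2\le c\,(\theta+\theta^2/\tau),\qquad\Lambda\le c$$
on every market satisfying Assumptions I and II. Moreover, for $K\ge4\theta$, the mechanism $\mathcal M(K,0)$ has $\Gamma<\infty$ and
$$V\le\frac{1+\sqrt\theta/2}{1-\sqrt{\theta/K}}.$$

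Thus the worst-case frontier is $V^2\asymp\theta+\theta^2/\Gamma$. The infimum of $V$ over mechanisms with finite $\Gamma$ is $\sqrt\theta/2+O(1)$ on the reference market.

*Proof of (i).* Use the runs in the proof of Theorem 1(i). By (8), $\theta b_T\le r^T(1+V/\sqrt\nu)$. Together with (10) and (11), this gives
$$1\le\frac{1+V/\sqrt\nu}\theta+(r-1)\Gamma.$$
Theorem 1(i) implies $\Gamma\ge1$. Take $r=1+1/(4\Gamma)$, so that $\nu\ge r-1$. Since $\theta\ge4$, we get $\frac12\le2V\sqrt\Gamma/\theta$. This is the first claim.

The curve $g\equiv0$ shows that $V\ge1$. For the remaining bound, let $u_t=1$ and construct $g$ as the mechanism runs. Set $g=0$ on $(-\infty,0]$. Let $M_t$ again be the running maximum of the price and $b_t$ its increment. On $[M_{t-1},M_t]$, give $g$ slope $\theta$ if $b_t>\frac12$, and slope zero otherwise. Give it slope zero on any range never reached. By causality, the resulting fixed curve reproduces this run.

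Let $A_T$ be the sum of those $b_t$, $t\le T$, that exceed $\frac12$. Since $|e_T|\le\Gamma\sqrt T$,
$$T-\Gamma\sqrt T\le M_T+g(M_T)\le T/2+(1+\theta)A_T.$$
Whenever $b_t>\frac12$, we have $G_t\ge\theta b_t$. As $G=u-\Delta d$,
$$(1+V)^2T\ge\|G\|_T^2\ge\frac{\theta^2A_T}2\ge\frac{\theta^2\,(T/2-\Gamma\sqrt T)}{2(1+\theta)}.$$
Divide by $T$ and let $T\to\infty$. ∎

*Proof of (ii).* Let $K\ge4\theta$, $\varepsilon=1-\beta$, $H=H_\beta$ and $D=\Delta d$. By (5), $H\Delta e=\Delta p$. Adding (6) and (7) gives
$$\frac1\theta\langle HG,G\rangle+\langle\Delta p,v\rangle+\langle Hv,v\rangle\le\langle Hu,v\rangle.$$
Truncate $v$ after $T$, and let $h$ be the infinite-horizon $\ell_2$-norm of its image under $H$. On the unit circle,
$$\operatorname{Re}(1-\beta z)\ge\varepsilon,\qquad\operatorname{Re}\frac1{1-\beta z}\ge\frac1{1+\beta}.$$
Parseval's identity therefore yields
$$\langle Hv,v\rangle\ge\varepsilon h^2,\qquad\langle HG,G\rangle\ge\frac{\|G\|^2}{1+\beta},\qquad\langle Hu,v\rangle\le\|u\|h.$$
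Also $Kv=p-D$ and $\langle\Delta p,p\rangle\ge\frac12\|\Delta p\|^2$. Combining these facts,
$$\frac{\|G\|^2}{(1+\beta)\theta}+\frac{\|\Delta p-D\|^2}{2K}+\varepsilon h^2\le\|u\|h+\frac{\|D\|^2}{2K}. \tag{17}$$
Use $\|u\|h-\varepsilon h^2\le\|u\|^2/(4\varepsilon)$ and $\|D\|\le\|u\|+\|G\|$. We obtain
$$\Big(1-\sqrt{\theta/K}\Big)\|D\|\le\Big(1+\tfrac12\sqrt{(1+\beta)\theta/\varepsilon}\Big)\|u\|. \tag{18}$$
At $\beta=0$ this is the stated bound on $V$.

Write $\lesssim$ for an inequality up to an absolute constant. From (18) and then (17),
$$\|D\|\lesssim\sqrt{\theta/\varepsilon}\,\|u\|,\qquad\varepsilon h\lesssim\|u\|,\qquad\|\Delta p\|\lesssim\sqrt{K/\varepsilon}\,\|u\|.$$
Since $1-\beta q=\varepsilon+\beta\Delta$,
$$v=\varepsilon Hv+\frac\beta K(H\Delta p-H\Delta D),\qquad e=\varepsilon(Kv+D)+\beta\Delta p.$$
The causal filters $H$ and $H\Delta$ have gains at most $1/\varepsilon$ and $2$. With (3), this gives
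$$V^2\lesssim\theta/\varepsilon,\qquad\Lambda\lesssim1+(K\varepsilon^3)^{-1/2},\qquad\Gamma\lesssim\varepsilon K+\sqrt{K/\varepsilon}.$$
For $\tau\le\theta$, choose $K=4\theta$ and $\varepsilon=\tau/\theta$. For $\tau>\theta$, choose $K=4\tau$ and $\varepsilon=1$. ∎

### C. Learning and Randomization

The lower bound in Theorem 1 uses a single surprise and an accelerating baseline. On a large enough system, the same order of loss persists indefinitely under bounded increments.

**Theorem 3 (Long-Run Cost).** Let $\theta\ge32$ and $C(s)=\frac12|s|^2$ on $\mathbb R^n$. There is an unbounded baseline path with $|u_t|^2\le2$ that has the following property. For every mechanism, even a randomized one that knows the whole path, there is a fixed separable admissible curve such that
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T2L_t\ \ge\ 2^{-18}\min\{\theta\sqrt n,\ \theta^{4/3}\}.$$
For $n\ge\theta^{2/3}$, Theorem 1(ii) matches this bound up to an absolute constant.

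*Proof. Step 1: Construction.* Let $m=\lceil\max\{\theta^{2/3},\theta/\sqrt n\}\rceil$. Divide time into phases of $2m$ periods, and assign the phases to the buses cyclically. The first $m$ periods of phase $j$ form its *window*.

The baseline starts at zero. In window $j$, the baseline of the assigned bus rises at unit speed from a value $W_j$ to $W_j+m$. Every other baseline increment is $1/\sqrt n$. Thus $|u_t|^2\le2$ and
$$W_{j+n}-(W_j+m)=(2n-1)m/\sqrt n\ge\theta.$$

Call $Z_i(\lambda)=\lambda+g_i(\lambda)$ the *level* of the price $\lambda$ at bus $i$. The imbalance at a bus is its baseline minus its level. Draw independent $U_j$ uniformly from $[W_j+m/4,\ W_j+3m/4]$. Set $Z_i(0)=0$. Give $Z_i$ slope $1+\theta$ while its value lies in a *steep interval*
$$[U_j,\ U_j+(1+\theta)/16],\qquad j\text{ assigned to }i,$$
and slope $1$ elsewhere. The steep intervals of a bus are disjoint, and $g$ is admissible.

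Let $t_j$ be the first period in which the level at the bus of phase $j$ exceeds $U_j$. Put $I_j=[W_j+m/4,\ W_j+m/2]$. Call $j$ *costly* if either

- (a) the level lies in $I_j$ in at least $2m$ periods before $t_j$, or
- (b) $t_j=\infty$, or the level at $t_j$ is at least $U_j+(1+\theta)/16$.

*Step 2: Each phase is costly with probability at least $1/4$.* Condition on the mechanism's random choices and on all $U_k$ with $k\ne j$. Consider the comparison run in which $U_j$ is replaced by $W_j+3m/4$. The actual run posts the same prices through period $t_j$.

In the comparison run, count the periods with level in $I_j$ that occur before the level first exceeds $\max I_j$. If there are at least $2m$, then (a) holds whenever $U_j>\max I_j$. This has probability $\frac12$.

Otherwise, those levels together with $\max I_j$ form a set of at most $2m$ points. The values $U\in I_j$ for which $[U,U+\frac1{16})$ contains none of these points have measure at least $m/4-2m/16=m/8$. So $U_j$ is such a value with probability at least $\frac14$. In that event the first comparison level above $U_j$, if there is one, is at least $U_j+\frac1{16}$. The corresponding price exceeds the price of level $U_j$ by at least $\frac1{16}$. Hence (b) holds in the actual run.

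*Step 3: Adding the costs.* Let $T=4mJ$, and let $N$ count the costly phases $j\le J$. We claim that
$$\|e\|_T^2\ge2^{-13}\theta^2N. \tag{19}$$
If $t_j>T$ for some $j\le J$, that bus has imbalance at least $m/4$ in each of the last $2mJ$ periods. Since $m^3\ge\theta^2$, (19) follows. Assume now that $t_j\le T$ for all $j\le J$.

For a phase of type (a), at least $m$ of the counted periods lie outside its window. Each has imbalance of magnitude at least $m/4$, so the phase contributes at least $\theta^2/16$. Different phases use different bus–period pairs.

For a phase of type (b), the level crosses its whole steep interval in one period. If $k\ge1$ such intervals of a bus are crossed together, its imbalance falls by at least $k(1+\theta)/16-1\ge k\theta/32$. Each such phase therefore contributes at least $2^{-10}\theta^2$ to $\|\Delta e\|_T^2$, which is at most $4\|e\|_T^2$.

At least $N/2$ costly phases have the same type, which proves (19). Hence
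$$\|e\|_T^2/T\ge2^{-15}(\theta^2/m)\,N/J.$$
By Step 2, $\mathbb E[N/J]\ge\frac14$. Since $N/J\le1$, the reverse Fatou lemma gives a realization of $(U_j)$ with $\limsup_J\mathbb E[N/J\mid(U_j)]\ge\frac14$. Finally, $\theta^2/m\ge\frac12\min\{\theta^{4/3},\theta\sqrt n\}$. ∎

## V. Discussion

Section V of [1] asks what the operator would gain from real-time reports of inelastic and elastic consumption. An informed mechanism has such reports, yet Theorem 1 gives it the same leading constant as an uninformed one.

Knowledge of the curve has a very different value. On the reference market, an operator who knows $g$ can recover $w_{t-1}$ and solve $\lambda_t+g(\lambda_t)=w_{t-1}$. Then $e_t=u_t$ and $|G_t|\le|u_{t-1}|$, so $\Gamma=1$ and $V\le2$ for every $\theta$. In the worst case, the valuable information is how consumers would respond to prices that have not yet been posted.

The warning in [1] that elasticity creates volatility was based on particular pricing rules. Theorem 2 shows that, for worst-case load volatility, it applies to every deterministic mechanism with finite balancing gain. It does not extend to price volatility, which stays bounded along the whole frontier. Calm prices are therefore not evidence of a calm load.

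Theorem 1 also has a meaning in optimization. When $C=\frac12|\cdot|^2$, the vector $-e_t$ is the gradient at $\lambda_t$ of
$$\tfrac12|\lambda|^2+f(\lambda)-w_t\cdot\lambda.$$
This is a general $1$-strongly convex, $\kappa$-smooth objective with a drifting linear term, where $\kappa=\theta+1$. Consider deterministic methods that start at the minimizer and see one gradient per round. Their minimax ratio of summed squared gradients to summed squared drift is $(1+o(1))(2\kappa)^{4/3}/3$ in every dimension, since the lower bound needs only one coordinate.

These are worst-case statements about quadratic measures. They do not describe typical performance on a given demand curve. The long-run bound also relies on a baseline that keeps moving prices into unexplored ranges.

## VI. Numerical Illustration

Table I evaluates the formulas of Theorem 1; no simulation is involved. The last column refers to the damped rule $\mathcal M(\theta,0)$. With $g\equiv0$ and $u_t=1$, that rule obeys $e_t=\frac\theta{\theta+1}e_{t-1}+1$, so its gain is at least $\theta+1$.

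**Table I. Balancing gain on the reference market**

| $\theta$ | Any deterministic mechanism, at least | $(2\theta)^{2/3}/\sqrt3$ | Theorem 1(ii), at most | Damped rule, at least |
|---|---|---|---|---|
| 32 | 5.8 | 9.2 | 14.2 | 33 |
| 500 | 46.9 | 57.7 | 64.5 | 501 |
| 4000 | 207 | 231 | 242 | 4001 |

## VII. Conclusions and Future Work

For a fixed unknown demand curve with relative elasticity at most $\theta$, the best worst-case balancing gain of deterministic real-time pricing is asymptotic to $(2\theta)^{2/3}/\sqrt3$. Clearing against a virtual bid with a damped trend attains it on every network with a smooth convex dispatch cost. Retuning the same mechanism traces the worst-case frontier between efficiency and load volatility, up to absolute constants.

The sharp constant for randomized mechanisms remains open. So does the tightness of Theorem 3 when $n$ is much smaller than $\theta^{2/3}$. Hard generation limits and consumers with internal state, such as storage, lie outside the present model and may obey different laws.
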